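# Genuine Discriminative Localization of Sparse Signals in Independent and Lattice Markov Backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative localization explains a blackbox learner by finding a few features whose disruption spoils its prediction. The loss of accuracy alone does not show whether these features carry the signal or merely form an adversarial attack. We study a model in which an unknown signal, independent of the background, overwrites at most $k$ of $p$ independent features. For every bounded score, we construct a localizer of expected size $O(k^2/\varepsilon^2)$, free of $p$, with two properties. Disrupting only those localized features that belong to the signal returns the mean score to within $\varepsilon$ of its signal-free value. Disrupting the other localized features as well has no effect on the distribution of the input. The observed generalized partial $R^2$ is therefore entirely due to genuine features, and their importance can be tested in finite samples without location annotations. The method needs only blackbox evaluations and $O(k/\varepsilon)$ signal-free instances.

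For large $p$ and small $\varepsilon$, this size is optimal in the worst case up to a constant. If the guarantee must hold for the unobserved values that the signal overwrote, the optimal size for a known background and fixed small $\varepsilon$ is cubic in $k$, up to a logarithmic factor. Given conditional sampling, an approximate version of the first result holds for finite-range Markov random fields on lattices, with no mixing condition.

## 1. Introduction

In scientific applications, an explanation of a predictive model is often read as a statement about the data. A highlighted segment of a recording is taken to be the place where the abnormality lies. This article asks when that reading can be guaranteed.

### 1.1. Motivation: do localized features belong to the anomaly?

Dai, Shen, Chen, Li and Pan (2022) localize discriminative features by an input-dependent disruption. They measure importance by a generalized partial $R^2$, and they seek the smallest disruption that attains a target value. In electrocardiograms, their method highlights regions that are consistent with cardiac physiology and may contain anomalies invisible to a clinician. Their theory shows that the estimated disruption is asymptotically as small as possible. They close by asking for a test of whether adaptively localized features are genuinely important.

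The difficulty is that a learner can be defeated in two ways. A localizer may remove the anomaly, or it may leave the anomaly intact and alter normal features to offset it. Both raise $R^2$. Annotations could tell them apart, but an anomaly that experts cannot see has no annotations. We therefore need a guarantee about the true location from a procedure that never observes a location.

### 1.2. Prior work and our contributions

Three lines of work are relevant.

First, perturbation methods optimize or learn a mask (Fong and Vedaldi, 2017; Dabkowski and Gal, 2017), and their exposure to adversarial artifacts is well known. Whether classifiers provide localization has been studied empirically (Oquab et al., 2015; Lee, 2026). Choe et al. (2020) argue that the task is ill-posed without further assumptions, and Bilodeau et al. (2024) prove impossibility results for common attribution methods.

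Second, significance tests are available for prespecified features or candidate regions (Candès et al., 2018; Burns, Thomason and Tansey, 2020; Dai, Shen and Pan, 2022; Reyero-Lobo, Thirion and Neuvial, 2026). They do not provide a small mask that accounts for the whole effect of a signal whose location varies across instances.

Third, some guarantees hold for general blackboxes. Blanc, Lange and Tan (2021) find sufficient explanations whose size depends on the complexity of the learner. Goldwasser et al. (2024) remove backdoors without locating them, under assumptions on the true labeling function. Closest in spirit, Alon et al. (2022) show that a test which detects a deviation by one of several players can be used to identify that player. Their general argument is nonconstructive, treats one deviator, and has an error bound that grows with the number of players.

Our contributions are as follows. The first three assume independent background features and a signal that is independent of the background.

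- We define a *genuine* partial $R^2$. The smallest localizers attaining a high $R^2$ can have genuine $R^2$ near zero, even for logistic regression (Proposition 2.2).
- For every bounded score, we give a polynomial-time localizer of expected size $O(k^2/\varepsilon^2)$ whose effect is entirely genuine and which neutralizes every $k$-sparse signal to accuracy $\varepsilon$ (Theorem 4.1). For this localizer, Corollary 4.2 gives a test of the kind requested above.
- For a known background, a mask of expected size $O(k^3/\varepsilon^3)$ supports the corresponding counterfactual statement (Theorem 4.3). Both exponents of $k$ are optimal (Theorem 4.4).
- We give an approximate extension to lattice Markov backgrounds. We also show that neither independence assumption can simply be dropped (Section 5).

Our proofs use several existing ideas. Thresholding the increments of a Doob martingale comes from coin flipping and tampering attacks (Cleve and Impagliazzo, 1993; Etesami, Mahloujifar and Mahmoody, 2020). Counting large increments by an energy argument is familiar from regularity lemmas (Jones, 2016). Exchanging a feature with a null copy is the principle behind knockoffs (Candès et al., 2018). To our knowledge, the new ingredient is to steer the search by a random product measure that describes the input correctly whether or not the selected normal features are replaced.

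## 2. Genuine partial $R^2$ for discriminative localization

### 2.1. Motivation

Features take values in standard Borel spaces, so a feature may be a pixel, a patch or a segment. Write $x[A\leftarrow u]$ for the vector that equals $u$ on $A\subseteq[p]$ and $x$ elsewhere.

**Assumption A** (Planted signal). The background $X^0$ has law $Q=Q_1\otimes\cdots\otimes Q_p$. The triple $(Y,S,Z)$, consisting of a label, a set $S\subseteq[p]$ and signal values, is independent of $X^0$. The observed instance is $X=X^0[S\leftarrow Z]$.

The law of $(Y,S,Z)$ is arbitrary and unknown. The signal may vary in location and shape, and it may be visible only through high-order interactions. Signal-free instances have $S=\emptyset$.

A *localizer* maps $X$, together with independent randomness, to a mask $T\subseteq[p]$ and replacement values $X'$. It sees neither $Y$ nor $S$. Define
$$
\widetilde X=X[T\leftarrow X'],\qquad X^{\rm gen}=X[T\cap S\leftarrow X'],\qquad X^{\rm cf}=X[T\cap S\leftarrow X^0].
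$$
Only $\widetilde X$ is observable. In $X^{\rm gen}$, the disruption is applied only where there is signal. The vector $X^{\rm cf}$ is what would have been observed had the signal spared the mask.

A localizer $\delta$ of Dai et al. (2022) corresponds to $T=\operatorname{supp}\delta(X)$ and $X'=X-\delta(X)$. They measure its size by $J(\delta)=\sup_x\|\delta(x)\|_1$.

### 2.2. Genuine partial $R^2$

For a learner $d$ and a loss $L$, write $\rho(V)=\mathbb E L(d(V),Y)$ for the risk on an input $V$.

**Definition 2.1** (Genuine partial $R^2$). Let
$$
R^2=1-\frac{\rho(X)}{\rho(\widetilde X)},\qquad R^2_{\rm gen}=1-\frac{\rho(X)}{\rho(X^{\rm gen})},\qquad R^2_*=1-\frac{\rho(X)}{\rho(X^0)}.
$$

The first quantity is the generalized partial $R^2$ of Dai et al. (2022). The second gives credit only for disrupting the signal. The third is attained by an oracle that removes the signal exactly. The first two can be far apart.

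**Proposition 2.2.** Fix $r^2\in(0,1)$. There is a sequence of binary problems satisfying Assumption A, with $|S|\le k$, $k\to\infty$, a logistic learner and squared loss, such that:

1. some localizer with $J(\delta)\le k$ has $R^2\ge r^2$;
2. every localizer with $J(\delta)\le k$ has $|R^2_{\rm gen}|=O(1/k)$.

In these problems, a localizer that minimizes $J$ subject to $R^2\ge r^2$ has almost no genuine effect. We therefore ask for different properties.

Let $g$ be a measurable *score* with values in the unit ball of a separable real Hilbert space. Examples are a predicted label, a vector of class probabilities, a rescaled vector of losses and a normalized hidden layer.

**Definition 2.3** (Honesty and completeness). Condition on a fixed signal $(S,Z)$. A localizer is

- *honest* if $\widetilde X$ and $X^{\rm gen}$ have the same law, for every signal of any size;
- *$(k,\varepsilon)$-complete* if $\|\mathbb E g(X^{\rm gen})-\mathbb E g(X^0)\|\le\varepsilon$ for every signal with $|S|\le k$;
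- *counterfactually $(k,\varepsilon)$-complete* if the same bound holds with $X^{\rm cf}$ in place of $X^{\rm gen}$.

Honesty gives $R^2=R^2_{\rm gen}$ for every learner and loss. It also gives $\widetilde X\sim Q$ on signal-free instances.

To interpret completeness, let $g=d$ be a binary classifier with false positive rate $\alpha_0$. Disrupting only the signal features in $T$ then lowers the probability of a positive prediction to at most $\alpha_0+\varepsilon$. In particular,
$$
\mathbb P\big(d(X)=1,\ T\cap S=\emptyset\big)\le\alpha_0+\varepsilon .
$$

Resampling all $p$ features is honest and complete. The problem is to obtain both properties with a small mask.

## 3. Methods

### 3.1. A sequential localization framework

Define
$$
g_j(x_{\le j})=\int g(x_{\le j},u)\,Q_{>j}(du),\qquad D_j(h,v)=g_j(h,v)-g_{j-1}(h).
$$
Then $\|D_j\|\le2$ and $\int D_j(h,v)\,Q_j(dv)=0$ for every $h$.

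We scan the features in order and summarize feature $j$ by a probability measure $\nu_j$. With $\nu_{<j}=\nu_1\otimes\cdots\otimes\nu_{j-1}$, the influence of a value $v$ at position $j$ is
$$
s_j(v)=\Big(\int\|D_j(h,v)\|^2\,\nu_{<j}(dh)\Big)^{1/2}. \tag{1}
$$

Suppose for now that each feature has $N$ possible values, all of positive probability, and that $Q$ is known. Fix a threshold $\theta\in(0,1)$ and a number of repetitions $M$.

**Algorithm 1.** For $j=1,\dots,p$:

1. For each value $v$, estimate $s_j(v)^2$ by averaging $M$ independent copies of
$$
\big\langle g(h,v,u)-g(h,a,u),\ g(h,v,u')-g(h,a',u')\big\rangle, \tag{2}
$$
where $h\sim\nu_{<j}$, $a,a'\sim Q_j$ and $u,u'\sim Q_{>j}$ are independent. Let $B_j$ be the set of values whose estimate exceeds $\theta^2/2$, and let $q_j=Q_j(B_j)$.
2. Draw $X'_j\sim Q_j$. Put $j$ in $T$ if $X_j\in B_j$ or $X_j'\in B_j$.
3. If $q_j=1$, set $\nu_j=Q_j$. Otherwise draw $X''_j\sim Q_j(\cdot\mid B_j^c)$, let $W_j$ be the first of $X_j,X'_j,X''_j$ that lies outside $B_j$, and set
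$$
\nu_j(A)=(1-q_j)\mathbf 1\{W_j\in A\}+Q_j(A\cap B_j). \tag{3}
$$

At a normal feature, Step 2 inserts influential values as often as it removes them. Step 3 retains only a noninfluential value and forgets whether an influential one occurred. Later decisions therefore cannot exploit the changes made to normal features.

### 3.2. A model-free localizer

Now let $Q$ be an arbitrary unknown product law, and take $N-1$ independent signal-free reference instances.

For each $j$, pool $X_j$ with the $N-1$ reference values of that feature. Arrange them in an independent uniformly random order as $a_j(1),\dots,a_j(N)$, and let $I_j$ be the position of $X_j$. Run Algorithm 1 on the input $(I_1,\dots,I_p)$, with the uniform law on $[N]^p$ and the score
$$
\widehat g(i_1,\dots,i_p)=g\big(a_1(i_1),\dots,a_p(i_p)\big).
$$
Translate the replacement indices back into feature values. We call the result the *pooled localizer*, and we use
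$$
N=\lceil4k/\varepsilon\rceil,\qquad \theta=\varepsilon/(8k),\qquad M=\lceil512\,\theta^{-4}\log(2Np/\theta)\rceil. \tag{4}
$$

### 3.3. A counterfactual localizer

The values $X^0_S$ are unobserved, so a counterfactual guarantee cannot rely on replacement values chosen by the localizer. Instead, we add decoys, so that membership in $T$ says little about the value of a feature. Here $Q$ is known, $\theta=\varepsilon/(2k)$ and $N=\lceil4k/\varepsilon\rceil$.

**Algorithm 2.** For $j=1,\dots,p$:

1. Let $B_j=\{v:s_j(v)>\theta\}$ and $q_j=Q_j(B_j)$.
2. Draw $N-1$ independent values from $Q_j$. Put $j$ in $T$ if $X_j$ or any of these values lies in $B_j$.
3. If $j\notin T$, let $\nu_j$ be the point mass at $X_j$. If $j\in T$, let $\nu_j=\lambda_j$, the law of the first of $N$ independent draws from $Q_j$ given that at least one lies in $B_j$. When $q_j=0$, take $\lambda_j=Q_j$.

### 3.4. Interpretation uncertainty

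Suppose $0\le L\le U$. Take an i.i.d. test sample $(X^{(i)},Y^{(i)})_{i\le n}$, independent of the training of $d$. Apply the pooled localizer to each instance with its own references and randomness. For a level $\alpha\in(0,1)$, define
$$
\widehat\Delta=\frac1{nU}\sum_{i=1}^n\Big(L\big(d(\widetilde X^{(i)}),Y^{(i)}\big)-L\big(d(X^{(i)}),Y^{(i)}\big)\Big),\qquad t_n=\sqrt{\frac{2\log(1/\alpha)}n}.
$$
We declare the localized features genuinely important when $\widehat\Delta>t_n$.

## 4. Theoretical guarantee

Throughout, $k\ge1$ is an integer and $0<\varepsilon\le1$.

**Theorem 4.1** (Genuine localization). Under Assumption A, for every score $g$, the pooled localizer is honest and $(k,\varepsilon)$-complete. For every signal with $|S|\le k$,
$$
\mathbb E|T|\le\tau:=\lceil1026\,k^2/\varepsilon^2\rceil,\qquad \mathbb P(|T|\ge2m\tau)\le2^{-m}\quad(m=1,2,\dots).
$$
It uses fewer than $4k/\varepsilon$ reference instances and $O\big(p(k/\varepsilon)^5\log(2pk/\varepsilon)\big)$ evaluations of $g$.

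The theorem requires no smoothness, calibration or accuracy of the learner. One localizer serves all $k$-sparse signals, including those absent from the training data. Honesty holds even if $k$ is misspecified.

**Corollary 4.2** (Oracle property and significance). Suppose Assumption A holds, there are $K$ labels, and $0\le L\le U$. Run the pooled localizer with accuracy $\varepsilon/\sqrt K$ and score $g(x)=(L(d(x),y))_{y\le K}/(U\sqrt K)$.

1. If $|S|\le k$ almost surely, then $\mathbb E|T|=O(Kk^2/\varepsilon^2)$. If also $\rho(X^0)\ge\max\{\rho(X),2U\varepsilon\}$, then
$$
R^2=R^2_{\rm gen}\qquad\text{and}\qquad|R^2_{\rm gen}-R^2_*|\le2U\varepsilon/\rho(X^0).
$$
2. For signals of any size, with probability at least $1-\alpha$,
$$
\widehat\Delta-t_n\le\frac{\rho(X^{\rm gen})-\rho(X)}U\le\mathbb P(T\cap S\ne\emptyset).
$$
Hence the test of Section 3.4 has level $\alpha$ for $H_0:\rho(X^{\rm gen})\le\rho(X)$.
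3. If $|S|\le k$ almost surely and $\rho(X^0)-\rho(X)>U(\varepsilon+2t_n)$, the test has power at least $1-\alpha$.

Part 2 uses only instance labels to bound from below how often the mask meets the true signal. We next turn to the unobserved counterfactual.

**Theorem 4.3** (Counterfactual localization). Under Assumption A with $Q$ known, Algorithm 2 is counterfactually $(k,\varepsilon)$-complete for every score $g$. It satisfies $\mathbb E|T|\le41k^3/\varepsilon^3$ whenever $|S|\le k$.

Neither exponent of $k$ can be reduced, even by giving up honesty and computational efficiency.

**Theorem 4.4** (Optimality). There are absolute constants $c,\varepsilon_0,k_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$, even for localizers that know $Q$ and $g$.

1. If $p\ge k^2/\varepsilon^2$, there are a product law $Q$ and a real score for which every $(k,\varepsilon)$-complete localizer has $\mathbb E|T|\ge ck^2/\varepsilon^2$ under some signal with $|S|\le k$.
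2. If $k\ge k_0$ and $p\ge k^3$, there are a product law $Q$ and a binary score for which every counterfactually $(k,\varepsilon)$-complete localizer has $\mathbb E|T|\ge ck^3/\log k$ under some signal with $|S|\le k$.

Part 1 reflects the familiar fact that a sum can detect $k$ shifted features among about $k^2$ (see Addario-Berry et al., 2010). Part 2 comes from selection bias. A small mask must favor unusual values. Restoring only those values can leave a region with too few of them, and the learner can detect this deficit.

## 5. Dependent backgrounds

Neighboring features of images and recordings are dependent. Index the features by a finite box in $\mathbb Z^D$.

**Assumption B** (Lattice Markov background). The background $X^0$ has the global Markov property for the graph joining sites at sup-distance at most $r$. The signal is independent of $X^0$, the set $S$ is covered by $k$ cubes of side $w$, and $X=X^0[S\leftarrow Z]$.

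Let $\ell=\lceil8Dk(w+r)/\varepsilon\rceil$, and draw a uniform shift $\xi\in\{0,\dots,\ell-1\}^D$. The *wall* consists of the sites $t$ with $t_a-\xi_a\in\{0,\dots,r-1\}\pmod\ell$ for some coordinate $a$. The remaining sites form *cells* of side at most $\ell$.

Hold the wall fixed and treat each cell as one feature. Run the pooled localizer with accuracy $\varepsilon/2$, drawing the references from the background law given the observed wall. Return the empty mask if more than $2\tau'\lceil\log_2(8/\varepsilon)\rceil$ cells are selected, where $\tau'$ is the value of $\tau$ at accuracy $\varepsilon/2$. Let $S^+$ be the union of the cells that meet $S$.

**Theorem 5.1.** Under Assumption B, this localizer always satisfies
$$
|T|\le Ck^2\varepsilon^{-2}\log(2/\varepsilon)\,\ell^D
$$
for an absolute constant $C$. For every fixed signal, $X^+=X[T\cap S^+\leftarrow X']$ satisfies
$$
\|\mathbb E g(X^+)-\mathbb E g(X^0)\|\le\varepsilon,
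$$
and the laws of $X^+$ and $\widetilde X$ are within $\varepsilon$ in total variation.

The size is again free of $p$, although correlations need not decay. Some structural assumption is nevertheless necessary.

**Proposition 5.2.** Let $g:\{0,1\}^p\to\{0,1\}$ be parity, and let $S$ be a uniformly random singleton. Suppose that either

1. $X^0$ is uniform on the even vectors and the signal is an independent fair bit, or
2. $X^0$ is uniform on $\{0,1\}^p$ and the signal value is chosen to make $X$ odd.

Then every localizer with $\mathbb E g(X^{\rm gen})\le\mathbb E g(X^0)+\varepsilon$ has $\mathbb E|T|\ge(1/2-\varepsilon)p$.

## 6. Discussion

Under Assumption A, any learner that detects a sparse signal can be used to localize its effect. In the worst case this requires a quadratically larger mask, most of which consists of normal features. Honesty ensures that these features contribute nothing to the reported $R^2$.

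The guarantees concern the effect of the signal on the chosen score. They do not imply $S\subseteq T$, because a learner may ignore part of a signal. The constants are not optimized, and we report no experiments. Open questions include the logarithmic gap and the dependence on $\varepsilon$ in the counterfactual problem, the optimal size on lattices, and Markov fields on general graphs.

## Appendix A. Technical proofs

In the upper bounds we fix the signal $(S,Z)$. Let $\mathcal G_j$ be generated by $X_{\le j}$ and all draws made in steps $1,\dots,j$.

**Lemma A.1.** Let $\nu_j$ be $\mathcal G_j$-measurable random probability measures. Define
$$
\bar D_j(h)=\int D_j(h,v)\,\nu_j(dv),\qquad b_j=\Big(\int\|\bar D_j\|^2\,d\nu_{<j}\Big)^{1/2}.
$$
Suppose that $|S|\le k$, that $\mathbb E(\nu_j\mid\mathcal G_{j-1})=Q_j$ for $j\notin S$, and that $\mathbb E(b_j\mid\mathcal G_{j-1})\le b$ for $j\in S$. Then
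$$
\Big\|\mathbb E\int g\,d\nu_{\le p}-\int g\,dQ\Big\|\le kb, \tag{5}
$$
and, for every $0\le t\le p$,
$$
\mathbb E\Big(\sum_{j>t,\ j\notin S}\int s_j^2\,dQ_j\ \Big|\ \mathcal G_t\Big)\le1+2kb. \tag{6}
$$

**Proof of Lemma A.1.** The process $\int g_j\,d\nu_{\le j}$ starts at $\int g\,dQ$ and has increments $\int\bar D_j\,d\nu_{<j}$. For $j\notin S$, the increment has conditional mean zero, because $\int D_j(h,v)\,Q_j(dv)=0$. For $j\in S$, its norm is at most $b_j$. Summing gives (5).

Next let $\Phi_j=\int\|g_j\|^2\,d\nu_{\le j}\in[0,1]$. Expanding $g_j=g_{j-1}+D_j$ gives
$$
\Phi_j-\Phi_{j-1}=2\int\langle g_{j-1},\bar D_j\rangle\,d\nu_{<j}+\int s_j^2\,d\nu_j .
$$
The function $s_j$ is $\mathcal G_{j-1}$-measurable. For $j\notin S$, the conditional mean of the right side is therefore $\int s_j^2\,dQ_j$. For $j\in S$, it is at least $-2b$, since $\|g_{j-1}\|\le1$. Summing over $j>t$ gives (6). $\square$

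**Lemma A.2.** Let $(V_j,H_j)$ be adapted to $(\mathcal G_j)$. Suppose that the law of $V_j$ given $\mathcal G_{j-1}$ depends only on $V_{<j}$. Suppose also that the law of $H_j$ given $\mathcal G_{j-1}$ and $V_j$ is a measure $\nu_j$ determined by $V_{\le j}$. Then the law of $(H_1,\dots,H_p)$ is $\mathbb E\,\nu_{\le p}$.

**Proof of Lemma A.2.** By successive conditioning, the joint law has the form $\prod_j\kappa_j(dv_j\mid v_{<j})\,\nu_j(dh_j\mid v_{\le j})$ for some kernels $\kappa_j$. No kernel depends on an earlier $h_i$. Hence, given $V_{\le p}$, the $H_j$ are independent with laws $\nu_j$. $\square$

**Proof of Theorem 4.1.** We first analyze Algorithm 1 with the parameters (4), and then account for pooling.

*Step 1: honesty.* Let $V_j=(B_j,W_j)$, with a dummy value for $W_j$ when $q_j=1$. The set $B_j$ is computed from $\nu_{<j}$ and fresh draws. The value $X_j$ is either fixed or an independent draw from $Q_j$. Thus the law of $V_j$ given $\mathcal G_{j-1}$ depends only on $V_{<j}$.

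Condition on $\mathcal G_{j-1}$ and $B_j$, and suppose $q_j<1$. Consider a fixed value $X_j=x$.

- If $x\notin B_j$, then $W_j=x$. The output $\widetilde X_j$ equals $W_j$ when $X'_j\notin B_j$, and equals $X'_j$ otherwise. Its law is (3).
- If $x\in B_j$, then $\widetilde X_j=X'_j$. With probability $1-q_j$, this equals $W_j$. With probability $q_j$, it has law $Q_j(\cdot\mid B_j)$ and is independent of $W_j$. In both cases $W_j\sim Q_j(\cdot\mid B_j^c)$. So the law of $\widetilde X_j$ given $W_j$ is again (3).

For $j\notin S$, the second calculation also applies to $X_j$ itself. With probability $1-q_j$ it equals $W_j$, and otherwise it is a draw from $Q_j(\cdot\mid B_j)$ independent of $W_j$. In both cases $W_j\sim Q_j(\cdot\mid B_j^c)$. Hence the law of $X_j$ given $W_j$ is $\nu_j$, and the mean of $\nu_j$ is $Q_j$. When $q_j=1$, these conclusions are immediate.

Lemma A.2 therefore applies to both $\widetilde X$ and $X^{\rm gen}$, with the same $V_j$ and $\nu_j$. Both vectors have law $\mathbb E\,\nu_{\le p}$. This argument uses neither the size of $S$ nor the accuracy of the estimates.

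*Step 2: completeness.* The variable (2) lies in $[-4,4]$ and has mean $s_j(v)^2$. By Hoeffding's inequality, all $N$ estimates at step $j$ have error less than $\theta^2/4$, except with conditional probability at most $2N\exp(-M\theta^4/512)\le\theta/p$. When they do,
$$
\{s_j>\theta\}\subseteq B_j\subseteq\{s_j>\theta/2\}. \tag{7}
$$
If $q_j=1$, then $b_j=0$. Otherwise,
$$
\bar D_j(h)=(1-q_j)D_j(h,W_j)-\int_{B_j^c}D_j(h,v)\,Q_j(dv).
$$
Since $W_j\notin B_j$, Minkowski's inequality gives $b_j\le2\theta$ on the event (7). We always have $b_j\le2$. Thus Lemma A.1 holds with $b=4\theta$. Together with Step 1, it gives
$$
\Big\|\mathbb E g(X^{\rm gen})-\int g\,dQ\Big\|\le4k\theta=\varepsilon/2. \tag{8}
$$

*Step 3: size.* A feature $j\notin S$ is selected with conditional probability at most $2q_j$. On the event (7), Markov's inequality gives $q_j\le4\theta^{-2}\int s_j^2\,dQ_j$. By (6),
$$
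\mathbb E\big(|T\cap(t,p]|\ \big|\ \mathcal G_t\big)\le k+\frac{8(1+\varepsilon)}{\theta^2}+2\theta\le\tau .
$$
Taking $t=0$ bounds $\mathbb E|T|$. Now apply the bound at the stopping time when the count reaches $2m\tau$. The conditional probability of at least $2\tau$ further selections is at most $1/2$. Induction on $m$ gives the tail bound.

*Step 4: pooling.* For $j\notin S$, the $N$ pooled values are i.i.d., so the permuted list is independent of the permutation. Given all the lists and $I_S$, the indices $I_j$, $j\notin S$, are therefore independent and uniform. Steps 1–3 apply conditionally to $\widehat g$. Averaging gives honesty and the size bounds.

The uniform average of $\widehat g$ has expectation $\mathbb E g(\widehat X)$, where each coordinate of $\widehat X$ comes from an independently and uniformly chosen one of the $N$ instances. With probability at least $1-k/N$, no coordinate in $S$ comes from $X$. Conditionally on this event, $\widehat X\sim Q$. Hence
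$$
\|\mathbb E g(\widehat X)-\mathbb E g(X^0)\|\le2k/N\le\varepsilon/2.
$$
Combining this with (8) gives completeness. The algorithm makes $4pNM$ evaluations of $g$. $\square$

**Proof of Corollary 4.2.** Apply Theorem 4.1 conditionally on $(Y,S,Z)$. Honesty gives $\rho(\widetilde X)=\rho(X^{\rm gen})$. When $|S|\le k$, the theorem also gives the size bound, and coordinate $Y$ of the completeness bound gives
$$
|\rho(X^{\rm gen})-\rho(X^0)|\le U\varepsilon. \tag{9}
$$
Under the conditions of part 1, $\rho(X^{\rm gen})\ge\rho(X^0)/2$. Therefore
$$
|R^2_{\rm gen}-R^2_*|\le\frac{\rho(X)\,U\varepsilon}{\rho(X^0)\rho(X^{\rm gen})}\le\frac{2U\varepsilon}{\rho(X^0)}.
$$

By honesty, $\mathbb E\widehat\Delta=(\rho(X^{\rm gen})-\rho(X))/U$. This is at most $\mathbb P(T\cap S\neq\emptyset)$, because $X^{\rm gen}=X$ when $T\cap S=\emptyset$. The statistic $\widehat\Delta$ is an average of i.i.d. variables in $[-1,1]$. By Hoeffding's inequality, each one-sided deviation of size $t_n$ has probability at most $\alpha$. This proves part 2 and, with (9), part 3. $\square$

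**Proof of Theorem 4.3.** If $q_j>0$, the density of $\lambda_j$ with respect to $Q_j$ is at least
$$
\frac{1-(1-q_j)^{N-1}}{1-(1-q_j)^N}\ge1-\frac1N .
$$
The inequality holds because the terms of $\sum_{i=0}^{N-1}(1-q_j)^i$ are nonincreasing. In all cases, therefore,
$$
\lambda_j=(1-N^{-1})Q_j+N^{-1}\lambda'_j \tag{10}
$$
for some probability measure $\lambda_j'$.

Let $V_j=X_j$ if $j\notin T$, and let $V_j$ be a special symbol otherwise. Form $H$ from $X$ by replacing each $j\in T\cap S$ with a fresh draw from $\lambda_j$. Include this draw in $\mathcal G_j$; the algorithm does not use it. Given $\mathcal G_{j-1}$ and $V_j$, the variable $H_j$ has law $\nu_j$. By Lemma A.2, $H$ has law $\mathbb E\,\nu_{\le p}$.

For $j\notin S$, the measure $\nu_j$ is a conditional law of $X_j$, so its mean given $\mathcal G_{j-1}$ is $Q_j$. For $j\in S\setminus T$, we have $b_j=s_j(X_j)\le\theta$. For $j\in S\cap T$, equation (10) gives $b_j\le2/N\le\theta$. Lemma A.1 with $b=\theta$ yields
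$$
\|\mathbb E g(H)-\mathbb E g(X^0)\|\le\varepsilon/2.
$$

The vector $X^0_S$ is independent of everything the algorithm uses. By (10), $H$ and $X^{\rm cf}$ can be coupled to differ with probability at most $k/N$. This adds at most $2k/N\le\varepsilon/2$ to the error.

Finally, a feature $j\notin S$ is selected with conditional probability at most $Nq_j\le N\theta^{-2}\int s_j^2\,dQ_j$. By (6),
$$
\mathbb E|T|\le k+N(1+\varepsilon)\theta^{-2}\le41k^3/\varepsilon^3. \qquad\square
$$

The lower bounds use the following observation.

**Lemma A.3.** Set an independent uniformly random $m$-subset $A$ of $n$ i.i.d. Bernoulli$(q)$ features to one, where $0<q<1$. Given the resulting vector $X$, the set $A$ is a uniform $m$-subset of $O=\{j:X_j=1\}$. If $q=1/2$, then $\mathbb P(|O|<n/4)\le e^{-n/8}$.

**Proof of Lemma A.3.** The likelihood of $A$ is $\mathbf 1\{A\subseteq O\}\,q^{|O|-m}(1-q)^{n-|O|}$, which is constant over subsets of $O$. The last assertion follows from Hoeffding's inequality, since planting only adds ones. $\square$

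**Proof of Theorem 4.4.** In each part we use a random signal. Completeness for every fixed signal implies completeness on average. An average lower bound on $\mathbb E|T|$ implies the same bound for some fixed signal. Only the first $n\le p$ features are used.

*Part 1.* Let $n=\lfloor(k/(400\varepsilon))^2\rfloor$ and $a=k/\sqrt n$. For small $\varepsilon_0$, we have $n\ge60$ and $400\varepsilon\le a\le1$. Take features in $[0,1]$, fair background bits, and
$$
g(x)=\tanh\Big(n^{-1/2}\sum_{j\le n}(2x_j-1)\Big).
$$
The signal sets a uniform $k$-subset of $[n]$ to one. Then $\mathbb E g(X^0)=0$ and $\mathbb E g(X)=\mathbb E\tanh(a+G)$, where $G$ is symmetric with variance at most one. Since $\mathbb P(|G|\le2)\ge3/4$,
$$
\mathbb E g(X)=\int_0^a\mathbb E\operatorname{sech}^2(u+G)\,du\ge\tfrac34a\operatorname{sech}^2(3)\ge a/200.
$$
Completeness requires $\mathbb E g(X^{\rm gen})\le\varepsilon\le a/400$. Replacing one feature changes $g$ by at most $2/\sqrt n$, so $\mathbb E|T\cap S|\ge k/800$. On the other hand, Lemma A.3 gives
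$$
\mathbb E|T\cap S|\le4k\,\mathbb E|T|/n+ke^{-n/8}.
$$
As $e^{-n/8}\le1/1600$, we obtain $\mathbb E|T|\ge n/6400$.

*Part 2.* Let
$$
m=\lfloor k/2\rfloor,\quad\mu=10^6\log m,\quad q=\mu/m,\quad B=\lfloor m^2/(10^4\mu)\rfloor,\quad n=mB.
$$
Divide $[n]$ into $B$ blocks of size $m$, and let the background be i.i.d. Bernoulli$(q)$. Set $g(x)=1$ if the total number of ones is at least $\mu B+m/4$, or if some block contains at most $0.95\mu$ ones. Otherwise set $g(x)=0$.

In the background, the total has variance at most $m^2/10^4$. By Chernoff's bound, all block counts lie in $[0.995\mu,1.005\mu]$ with probability $1-o(1)$ as $k\to\infty$. Hence $\mathbb E g(X^0)\le0.01$ for large $k$.

Choose a uniform $m$-subset $A$ and, independently, a uniform block $F$. Let $S=A\cup F$. The signal equals one on $A$ and consists of fresh Bernoulli$(q)$ values on $F\setminus A$. Refreshing a block does not change the background law. Thus Lemma A.3 applies to $A$, and the three objects $(A,X,T)$, $F$ and $X^0_F\in\{0,1\}^m$ are independent.

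Suppose $\mathbb E|T|\le n/10^6$. Let $\mathcal E$ be the event that

- every block of $X$ contains between $0.99\mu$ and $1.01\mu$ ones;
- $|O|\ge\mu B+0.8m$;
- $|T|\le n/10^4$.

The first condition holds with probability $1-o(1)$, because $A$ has at most two points in every block except with probability $O(m^3/B^2)=o(1)$. The second fails with probability at most $0.01$ by Chebyshev's inequality, since $\mathbb E|O|=\mu B+m-\mu$. The third fails with probability at most $0.01$ by Markov's inequality. So $\mathbb P(\mathcal E)\ge0.95$ for large $k$. Condition on a value of $(X,T)$ in $\mathcal E$.

First suppose $|T\cap O|\le|O|/4$. By Lemma A.3 and Markov's inequality, $|T\cap A|\le m/2$ with probability at least $1/2$. In that event, the number of ones in $X^{\rm cf}$ is at least
$$
\mu B+0.8m-0.5m-1.01\mu\ge\mu B+m/4,
$$
so $g(X^{\rm cf})=1$.

Now suppose $|T\cap O|>|O|/4$. Let $f$ be the fraction of blocks with at least $0.1\mu$ selected ones. Then $1.01f+0.1(1-f)\ge0.99/4$, so $f\ge0.16$. At most a fraction $0.01$ of the blocks have more than $m/100$ selected features. Thus, with probability at least $0.15$, the block $F$ has at least $0.1\mu$ selected ones and at most $m/100$ selected features.

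For such a block, the unselected part contains at most $0.91\mu$ ones. The number of ones in the restored part has mean at most $0.01\mu$, so it is at most $0.04\mu$ with probability at least $3/4$. In that event, $g(X^{\rm cf})=1$.

Combining the two cases gives $\mathbb E g(X^{\rm cf})\ge0.95\times0.15\times0.75>0.1$. This contradicts counterfactual completeness when $\varepsilon\le0.05$. Hence $\mathbb E|T|>n/10^6\ge ck^3/\log k$. $\square$

**Proof of Proposition 2.2.** Fix a large integer $a$, and let $p=m^2$ and $k=am$ with $m\to\infty$. The background consists of fair bits, and $Y$ is a fair bit. If $Y=0$, there is no signal. If $Y=1$, a uniform $k$-subset is set to one. With $\sigma$ the logistic function, let
$$
d(x)=\sigma\Big(m^{-1}\Big(\sum_jx_j-\frac p2-\frac k4\Big)\Big).
$$
Given $Y$, the logit is symmetric about $(2Y-1)a/4$ with variance at most $1/4$. Consequently,
$$
\tfrac12\sigma(-a/4)^2\le\rho(X)\le16a^{-2}+e^{-a/4}.
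$$

Consider the localizer that deletes the first $k$ ones, or all ones if there are fewer. When $Y=1$, it lowers the logit by $a$, so the loss is at least $1/4$ with probability at least $1/2$. Thus $\rho(\widetilde X)\ge1/16$, and $R^2\ge r^2$ for large $a$.

For any $\delta$ with $J(\delta)\le k$, Lemma A.3 gives
$$
\mathbb E\Big(\sum_{j\in S}|\delta_j(X)|\ \Big|\ Y=1\Big)\le\mathbb E\Big(\frac{k^2}{|O|}\ \Big|\ Y=1\Big)\le4a^2+ke^{-p/8}=O(1).
$$
The loss is Lipschitz in the logit, so $|\rho(X^{\rm gen})-\rho(X)|=O(1/m)$. Since $\rho(X)$ is bounded away from zero, $|R^2_{\rm gen}|=O(1/k)$. $\square$

**Proof of Theorem 5.1.** The size bound follows from the cap on the number of cells. A cube of side $w$ meets the wall with probability at most $D(w+r)/\ell$. Hence, with probability at least $1-\varepsilon/8$, all $k$ covering cubes avoid the wall.

Fix such a shift. The observed wall then equals the background wall, and $S$ meets at most $k$ cells. Distinct cells are at distance greater than $r$, so the background cells are independent given the wall. Condition on the wall and on the observed contents of the cells that meet $S$. Theorem 4.1 applies, with those contents as the signal.

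For the localizer without the cap, $\widetilde X$ and $X^+$ therefore have the same conditional law. The conditional mean of $g(X^+)$ is within $\varepsilon/2$ of the mean of $g(X^0)$ given the wall. By the tail bound, the cap takes effect with probability at most $\varepsilon/8$.

After averaging, the error in the mean is at most $\varepsilon/2+2(\varepsilon/8+\varepsilon/8)=\varepsilon$. The total variation distance is at most $\varepsilon/8+2\varepsilon/8\le\varepsilon$. $\square$

**Proof of Proposition 5.2.** In both cases, $X$ is independent of $S$ and $\mathbb E g(X)-\mathbb E g(X^0)=1/2$. Therefore
$$
\tfrac12-\varepsilon\le\mathbb E g(X)-\mathbb E g(X^{\rm gen})\le\mathbb P(T\cap S\ne\emptyset)=\mathbb E|T|/p. \qquad\square
$$
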